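# Polynomial-Time Bayesian Profile Inference on Reducible Control-Flow Graphs

Claude

*Autonomous unpublished manuscript*

A sampling profiler observes a random fraction of the basic blocks that a program executes, and the compiler has to infer the rest. Current methods repair the sampled counts with a minimum-cost flow, and treat connectivity and unsampled regions by separate heuristics. We study the underlying statistical problem. Executions follow a Markov chain with given branch probabilities, each visit to a block is sampled independently at a given rate, and the goal is the posterior distribution of the true profile.

The likelihood of the samples is a weighted sum over Hamiltonian paths. We prove that on every reducible control-flow graph it equals a single nonnegative permanent times an explicit factor. This yields randomized algorithms that approximate the likelihood, sample the posterior, and output a profile whose expected overlap with the truth is within $\varepsilon$ of the best possible. They run in time polynomial in $1/\varepsilon$ and the input length, with all counts in binary. One `goto` into one loop makes approximating the likelihood and sampling the posterior NP-hard. On most observations drawn from the model, irreducible graphs can still be handled, at a cost polynomial in the product of the expected trip counts of the loops that are or enclose multi-entry loops.

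Additional Key Words and Phrases: profile-guided optimization, reducible flow graphs, permanents, approximate counting

## 1 INTRODUCTION

Profile-guided optimization uses the execution counts of blocks and jumps to make inlining and layout decisions. In data centers these counts are usually sampled [Chen et al. 2016], so they violate flow conservation, miss blocks that did run, and are absent for some blocks altogether. *Profile inference* is the task of recovering the true counts.

He, Mestre, Pupyrev, Wang, and Yu [2022] identify four ingredients of a good answer: flow conservation, connectivity, agreement with the samples, and agreement with predicted branch probabilities. They judge the result by its overlap with the true profile. They close with two theoretical directions: to obtain guarantees from the structure of real control-flow graphs, and to develop a more realistic noise model.

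We pursue the question behind both directions: can the statistically best profile be computed efficiently? The branch probabilities define a prior on executions, and the sampling process defines a likelihood. The resulting posterior combines all four ingredients and determines the best achievable overlap. We show that this posterior is tractable on *reducible* graphs, in which every loop has one entry. This class includes all structured programs, with arbitrary nesting and multi-level exits, and it has unbounded treewidth.

### 1.1 Main Challenges

- The samples arrive without their order. Summing over the orders is a weighted Hamiltonian path problem. Dropping connectivity replaces it by a sum over cycle covers, but the disconnected terms can be exponentially heavier than the connected ones.
- The number of executions with a given profile contains a factor $1/f(h)$ for each loop header $h$, where $f(h)$ is the number of visits to $h$. This number is unknown, and the header may have no samples.
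- Both the number of samples and the length of the execution can be exponential in the input length.

### 1.2 Our Contributions

All results concern the model of Section 2.2, in which branch probabilities and sampling rates are given and every sample is attributed to the correct block.

- We prove that on a reducible graph the generating function of the posterior is a permanent times one geometric series for each sampled loop (Theorem 3.4). The proof allows disconnected cycles, and in exchange forbids reaching the first sample of each loop through a back edge. For every flow, the two constraints admit exactly the same number of configurations.
- We derive randomized polynomial-time algorithms on reducible graphs for approximating the likelihood and the posterior means, sampling the posterior, and finding a profile of nearly optimal expected overlap (Theorem 4.1).
- We show that one extra edge into one loop makes the likelihood and the posterior NP-hard to approximate, at any fixed sampling rate in $(0,1)$ (Theorem 5.1).
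- We extend the algorithms to arbitrary graphs and most observations, at a cost governed only by the loops that are or enclose multi-entry loops (Theorem 5.2).

Section 2 defines the problem, and Section 3 proves the formula. Section 4 gives the algorithms, and Section 5 treats irreducible graphs. Related work and limitations are discussed in Sections 6 and 7.

## 2 THE BAYESIAN INFERENCE PROBLEM

### 2.1 Earlier Approaches and Their Limitations

Levin, Newman, and Haber [2008] introduced inference by minimum-cost flow, and He et al. [2022] refined it. Three gaps remain.

- The quadratic flow cost gives a maximum likelihood estimate under Gaussian noise of equal variance. As He et al. note, sampling produces binomial noise instead. The difference is largest for cold code.
- Connectivity is restored heuristically, since He et al. prove the connected problem APX-hard on general graphs.
- Predicted branch probabilities [Wu and Larus 1994] serve only as a secondary objective, and the output carries no guarantee on overlap.

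### 2.2 Statistical Model

The input contains a directed graph $G=(V,E)$ with an entry $s$ that has no incoming edges and an exit $t$ that has no outgoing edges. The other blocks are *inner*. Every block lies on an $s$–$t$ walk. We are also given:

- rational branch probabilities $p(e)>0$, summing to one over the edges leaving each block other than $t$;
- rational sampling rates $q(v)\in[0,1]$;
- a number of invocations $N\ge1$ and sample counts $w(v)\ge0$.

All numbers are in binary. By adding a fresh entry and exit, we may assume that $q$ and $w$ vanish at $s$ and $t$.

An *execution* is a list of $N$ independent random walks from $s$ to $t$ with transition probabilities $p$. Its *profile* $f$ records the number of traversals $f(e)$ of each edge and the number of visits $f(v)$ to each block. Each visit to $v$ is sampled independently with probability $q(v)$, and $w(v)$ is the number of sampled visits. We call $\Pr[w]$ the *likelihood*, and the law of $f$ given $w$ the *posterior*.

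Rate $0$ describes the dangling blocks of He et al., and rate $1$ describes instrumented blocks. Sampled jumps are modeled by subdividing edges. An unknown number of invocations with a geometric prior is modeled by wrapping the function in a loop. Both changes preserve reducibility.

A nonzero vector of nonnegative integer counts is *valid* if it obeys flow conservation and every block with a positive count is reachable from $s$ along edges with positive counts. The *overlap* of an estimate $g$ with $f$ is

$$\operatorname{ov}(g,f)=\sum_{v\in V}\min\left(\frac{g(v)}{\sum_u g(u)},\ \frac{f(v)}{\sum_u f(u)}\right).$$

Everything below applies equally to the overlap of edge counts.

## 3 A PERMANENT FORMULA

We work with an arbitrary graph, since Section 5 needs this generality.

### 3.1 Loops

The outermost *loops* of $G$ are its strongly connected components that contain a cycle. An *entry* of a loop $L$ is a block of $L$ with an incoming edge from outside $L$. Choose one entry $h$ as the *header*. The loops nested in $L$ are defined recursively in the subgraph induced by $L\setminus\{h\}$. The edges from $L$ to $h$ are the *back edges* of $L$.

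A loop is *regular* if it and all loops nested in it have exactly one entry. Otherwise it is *tangled*. The graph is *reducible* if all loops are regular, which is equivalent to the usual definitions [Hecht and Ullman 1974].

Order the blocks as follows. Sort the strongly connected components topologically. Within each loop, put the header first and order the rest recursively. Then every loop is an interval that starts with its header, and every edge other than a back edge leads to a later block.

A closed walk *belongs to* the smallest loop containing it. It visits the header of that loop, since otherwise it would lie in a nested loop.

### 3.2 Wirings

A *flow* is a vector $F\in\mathbb N^E$ that is conserved at inner blocks and sends $N$ units out of $s$. It need not be connected. Write $F(v)$ for the amount passing through $v$, and $F!=\prod_eF(e)!$.

Replace each edge $e$ by $F(e)$ distinguishable copies. A *wiring* chooses, at every inner block, a bijection between the entering and the leaving copies. Each matched pair is a *visit*. A wiring splits the copies into $N$ trails from $s$ to $t$ and some closed trails.

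For a regular loop $L$ with header $h$, let $\operatorname{in}_F(L)$ be the number of copies entering $L$ from outside. Put

$$\kappa_L(F)=\operatorname{in}_F(L)/F(h),$$

with $\kappa_L(F)=1$ if $F(h)=0$.

**Lemma 3.1.** *Let $\mathcal R$ be a set of regular loops. In a uniformly random wiring of $F$, the probability that no closed trail belongs to a loop of $\mathcal R$ is $\prod_{L\in\mathcal R}\kappa_L(F)$.*

*Proof.* Choose the bijections from the last block to the first. When we reach the header $h$ of $L\in\mathcal R$, the outcome for every loop with a later header is already determined. It suffices to show that the conditional probability for $L$ is $\kappa_L(F)$. This is clear if $F(h)=0$.

Let $n=F(h)>0$, and let $b=n-\operatorname{in}_F(L)$ be the number of copies of back edges of $L$. Trace one of them backward through the bijections already chosen. The trace repeats no copy, and it cannot leave $L$ before reaching $h$, the only entry. We thus obtain $b$ disjoint trails from $h$ to $h$ inside $L$. A closed trail belongs to $L$ exactly when it is a cyclic concatenation of some of these.

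Now match the $b$ back copies to leaving copies one at a time. The $i$th has $n-i+1$ choices. Exactly one closes a cycle, namely the first copy of the concatenated trail that currently ends with it. So no cycle is closed with probability

$$\prod_{i=1}^{b}\frac{n-i}{n-i+1}=\frac{n-b}{n}.\qquad\square$$

Let $\gamma(F)$ be the probability that a uniformly random wiring has no closed trail, and define

$$B(F)=\frac{N!}{F!}\prod_{v\text{ inner}}F(v)!\prod_e p(e)^{F(e)},\qquad 
\ell_w(F)=\prod_v\binom{F(v)}{w(v)}q(v)^{w(v)}(1-q(v))^{F(v)-w(v)}.$$

An execution with profile $F$, together with one of the $F!$ ways to assign copies to its steps, is the same as a wiring without closed trails together with an order of its $N$ trails. Hence

$$\Pr[f=F,\ w]=B(F)\,\ell_w(F)\,\gamma(F).\tag{1}$$

On a reducible graph, Lemma 3.1 gives $\gamma(F)=\prod_L\kappa_L(F)$.

### 3.3 Replacing the Connectivity Constraint

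Create $w(v)$ distinguishable *marks* at each block $v$. Order the marks by block, breaking ties in a fixed way. A regular loop is *hot* if it contains a mark and *cold* otherwise.

The first mark of a hot loop is a *leader*. The *chain* of a leader $\sigma$ is the list $L_1\supset\dots\supset L_k$ of hot loops whose first mark is $\sigma$. The chains partition the hot loops.

A *labeling* of $F$ attaches the marks of each block $v$ to distinct copies leaving $v$. It also numbers the $N$ copies leaving $s$ and the $N$ copies entering $t$. A visit is *marked* if its leaving copy carries a mark.

Given a labeling and a wiring, the *trace* of a leader $\sigma$ follows the trail backward from the visit marked $\sigma$. It *succeeds* and stops when it leaves $L_1$. It *fails* and stops if it first uses a back edge of a loop in its chain.

**Lemma 3.2.** *Every trace stops. Before stopping, it passes each block outside the cold loops at most once, meets no other marked visit, and meets no header of a hot loop outside its chain.*

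*Proof.* Let $v$ be the block of $\sigma$. Consider a loop $L\subseteq L_1$ whose header is not later than $v$. If $v\in L$, then $L$ is in the chain. Otherwise the interval $L$ lies entirely before $v$. It is then cold, because $L_1$ has no marks before $v$.

By induction, each step that does not stop the trace either moves to an earlier block or stays within a cold loop before $v$. Cold loops are intervals, so no block outside them is repeated. In particular, the trace never returns to $v$. It therefore cannot go around a closed trail, and must stop. The remaining claims follow from the first paragraph and the absence of marks before $v$ in $L_1$. $\square$

Call a wiring *anchored* if no closed trail belongs to a cold loop and every trace succeeds. An anchored wiring may have many closed trails. The next lemma is the key step.

**Lemma 3.3.** *For every flow $F$ and every labeling, a uniformly random wiring is anchored with probability $\prod_{L\text{ regular}}\kappa_L(F)$.*

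*Proof.* Cold loops contain no headers of hot loops. Fix the bijections at all blocks other than those headers, in such a way that no closed trail belongs to a cold loop. By Lemma 3.1 applied to the cold loops, it suffices to show that all traces succeed with conditional probability $\prod_{L\text{ hot}}\kappa_L(F)$.

Consider a chain with headers $h_1,\dots,h_k$. Its trace can leave $L_i$, or use a back edge of $L_i$, only from $h_i$. The trace therefore reaches $h_k$ before the other headers of the chain, possibly by starting there.

At $h_k$ it continues along a uniformly random entering copy. With probability $\kappa_{L_k}(F)$ this copy comes from outside $L_k$, and otherwise the trace fails. If the trace survives and $k>1$, it goes on to reach $h_{k-1}$, and so on. By Lemma 3.2, each of these bijections is consulted at most once. Hence the success probability is $\prod_i\kappa_{L_i}(F)$. This remains true when some factor vanishes, as both sides are then zero.

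Again by Lemma 3.2, different traces consult disjoint sets of random bijections. Their outcomes are therefore independent. $\square$

### 3.4 The Formula

Introduce a variable $y_e$ for each edge. The *weight* of a walk is the product of $p(e)y_e$ over its edges and of $1-q(v)$ over its interior visits.

We define a square matrix $A(y)$. Its rows are the marks together with $N$ *starts* located at $s$. Its columns are the marks together with $N$ *ends* located at $t$.

A *segment* from row $i$ to column $j$ is a walk with at least one edge from the block of $i$ to the block of $j$. If $j$ is not a leader, every segment is *admissible*. If $j$ is a leader with chain $L_1\supset\dots\supset L_k$, a segment is admissible if it enters $L_1$ from outside and, after doing so for the last time, uses no back edge of the chain. Let $A_{ij}(y)$ be the total weight of the admissible segments.

A *round* of a loop $L$ with header $h$ is a walk inside $L$ from $h$ up to its first return to $h$. Let $\rho_L(y)$ be $1-q(h)$ times the total weight of the rounds. Define

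$$\Phi_w(y)=\frac1{N!}\prod_v\frac{q(v)^{w(v)}}{w(v)!}\;\cdot\;\operatorname{per}A(y)\;\cdot\prod_{L\text{ hot or tangled}}\frac1{1-\rho_L(y)}.\tag{2}$$

**Theorem 3.4.** *For every graph, as formal power series,*

$$\Phi_w(y)=\sum_F B(F)\,\ell_w(F)\prod_{L\text{ regular}}\kappa_L(F)\;y^F.$$

*In particular, if $G$ is reducible, then $\Phi_w(y)=\sum_F\Pr[f=F,\,w]\,y^F$ and $\Pr[w]=\Phi_w(\mathbf 1)$.*

*Proof.* Let $\Psi(y)$ be the sum, over all flows $F$, labelings, and anchored wirings, of

$$\frac1{F!}\prod_e(p(e)y_e)^{F(e)}\prod_v(1-q(v))^{F(v)-w(v)}.$$

We evaluate $\Psi$ in two ways.

A flow has $N!^2\prod_v w(v)!\binom{F(v)}{w(v)}$ labelings and $\prod_{v\text{ inner}}F(v)!$ wirings. By Lemma 3.3, multiplying $\Psi$ by the first factor of (2) gives the right side of the theorem.

On the other hand, $\Psi$ is an exponential generating function in the edge copies. Split a wiring into its closed trails without marks and the remaining part. The traces depend only on the remaining part, and a closed trail with a mark cannot belong to a cold loop. So the two parts are constrained separately, and their generating functions multiply.

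Cut the remaining part at its marked visits. This gives a bijection from rows to columns, with a segment for each matched pair. By Lemma 3.2, all traces succeed if and only if all these segments are admissible. Conversely, consider any bijection with admissible segments and total edge counts $F'$. Each edge traversal has its own position in a specific segment, so there are exactly $F'!$ distinct ways to assign the copies. This part therefore contributes $\operatorname{per}A(y)$.

A closed trail that belongs to $L$ and visits its header $j$ times can be cut into a sequence of $j$ rounds in exactly $j$ ways. A single such trail without marks thus has generating function $\sum_{j\ge1}\rho_L^j/j$. By the exponential formula, an arbitrary set of them has generating function $1/(1-\rho_L)$. Such trails are permitted exactly for hot and tangled loops. This proves the identity.

For reducible graphs, apply (1) and Lemma 3.1. $\square$

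All the series converge at $y=\mathbf 1$. Indeed, the walk is absorbed at $t$, so expected visit counts are finite and $\rho_L(\mathbf 1)<1$.

*Example.* Let $s$ lead to a dangling header $h$, which branches to $a$, $b$, and $t$ with probabilities $\alpha$, $\beta$, and $\zeta$. Both $a$ and $b$ return to $h$, have rate $q$, and have one sample. Take $N=1$, let the mark at $a$ be the leader, and put $g=1/(1-(\alpha+\beta)(1-q))$. With rows $s,a,b$ and columns $a,b,t$,

$$\Pr[w]=q^2g\cdot\operatorname{per}\begin{pmatrix}\alpha&\beta g&\zeta g\\0&\beta g&\zeta g\\0&\beta g&\zeta g\end{pmatrix}=2q^2\alpha\beta\zeta g^3 .$$

In one of the two nonzero terms, $b$ lies on a disconnected cycle. That term accounts exactly for the executions in which $b$ is sampled before $a$.

## 4 ALGORITHMS FOR REDUCIBLE GRAPHS

**Theorem 4.1.** *Let $G$ be reducible. Whether $\Pr[w]>0$ can be decided in polynomial time. If it is, randomized algorithms perform the following tasks in time polynomial in the input length and $1/\varepsilon$.*

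*(a) Estimate $\ln\Pr[w]$ within additive error $\varepsilon$, with probability at least $3/4$.*

*(b) Sample a profile within total variation distance $\varepsilon$ of the posterior.*

*(c) Estimate all posterior mean block and edge counts within factors $1\pm\varepsilon$, with probability at least $3/4$.*

*(d) Output a valid $\hat g$ with $\mathbb E[\operatorname{ov}(\hat g,f)\mid w]\ge\sup_{g\text{ valid}}\mathbb E[\operatorname{ov}(g,f)\mid w]-\varepsilon$, where the left side also averages over the algorithm's random choices.*

The permanent cannot be avoided. Given a stochastic $n\times n$ matrix $P$, take edges $s\to a_i\to b_j\to t$ with $p(s,a_i)=1/n$ and $p(a_i,b_j)=P_{ij}$. For $N=n$ and $q=w=1$ on inner blocks, $\Pr[w]=n!\,n^{-n}\operatorname{per}P$. Thus exact evaluation is #P-hard [Valiant 1979].

We use the theorem of Jerrum, Sinclair, and Vigoda [2004]: for a nonnegative rational matrix, one can approximate the permanent within a factor $1\pm\varepsilon$, and sample a permutation proportionally to its weight within total variation distance $\varepsilon$, in randomized time polynomial in the input length and $1/\varepsilon$. Two more tools are needed, because segments can be exponentially long and $A$ can be exponentially large.

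### 4.1 Long Segments

**Lemma 4.2.** *Consider a digraph with nonnegative rational edge weights, a source, and a sink, in which the source–sink walks have finite total weight. This total is computable in polynomial time. If it is positive, draw walks proportionally to their weights. Their mean edge counts are computable in polynomial time. For $n$ in binary, the summed edge counts of $n$ independent walks can be sampled within total variation distance $\varepsilon$ in polynomial time.*

*Proof.* Delete the vertices that lie on no source–sink walk of positive weight. The total and the means then follow by matrix inversion.

To sample, eliminate the inner vertices one at a time. If $c$ denotes the current weights, eliminating $v$ adds $c(u,v)c(v,u')/(1-c(v,v))$ to each $c(u,u')$. These weights are entries of Schur complements, so they have polynomial length. At the end a single edge remains, and it is used $n$ times.

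Now undo the eliminations. Among the uses of $(u,u')$, a binomial number pass through $v$. Given the total number of passages, the number of self-loops taken at $v$ is negative binomial. Parallel edges are separated by further binomials. This produces the exact law with polynomially many draws.

Both distributions are log-concave with explicit modes, so each draw takes a constant expected number of evaluations of the mass function [Devroye 1987]. The mean length of a walk is a rational number of polynomial length. By Markov's inequality, all counts have polynomially many bits except with probability $\varepsilon/2$, and so polynomial precision suffices. $\square$

The lemma applies to each entry of $A(\mathbf 1)$, after moving the factors $1-q(v)$ onto edges and adding a source and a sink. For a leader, use one copy of $G$ up to the last entry into $L_1$, followed by a copy of $L_1$ without the back edges of the chain. The lemma also applies to sequences of rounds of $L$, whose total weight is $1/(1-\rho_L(\mathbf 1))$.

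### 4.2 Large Counts

Group the rows of $A$ by block. Group the columns by block as well, but give each leader its own class. There are $O(|V|)$ classes, and the entries depend only on the classes.

Let $r_i$ and $c_j$ be the class sizes, and let $a_{ij}$ be the entries. A *table* is a nonnegative integer matrix $X$ with row sums $r$ and column sums $c$. Grouping permutations by the tables they induce gives

$$\operatorname{per}A=\prod_i r_i!\prod_j c_j!\cdot T(r,c),\qquad T(r,c)=\sum_X\prod_{i,j}\frac{a_{ij}^{X_{ij}}}{X_{ij}!}.\tag{3}$$

**Lemma 4.3.** *Let $a$ be nonnegative and rational, let $r,c$ be in binary, and suppose $T(r,c)>0$. In randomized time polynomial in the input length and $1/\varepsilon$, one can estimate $\ln T(r,c)$ within $\varepsilon$, and sample a table proportionally to its weight within total variation distance $\varepsilon$.*

*Proof.* Keep only the $m$ cells $e=(i,j)$ with $a_e>0$. Let $U=\sum_i r_i$, which we may assume is positive. We write $\approx$ for equality up to a factor $1\pm O(\varepsilon)$.

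*Centering.* Minimizing $\sum_e(\ln X_e!-X_e\ln a_e)$ over tables is a convex-cost flow problem. The second differences of the costs are $\Omega(1/U)$, so the costs remain convex when rounded to $O(\log 2U)$ binary places. Capacity scaling [Ahuja et al. 1993, Chapter 14] finds an optimum $X^*$ and dual potentials in polynomial time. Exponentiating and rounding the potentials gives positive rationals $u_i,v_j$ such that $\lambda_e=a_eu_iv_j$ satisfies

$$X_e^*-\tfrac12\le\lambda_e\le X_e^*+2.\tag{4}$$

Let $\varphi_e(z)$ be the probability that a Poisson variable of mean $\lambda_e$ equals $X_e^*+z$. Then

$$T(r,c)=\frac{\exp(\sum_e\lambda_e)}{\prod_iu_i^{r_i}\prod_jv_j^{c_j}}\cdot P,\qquad P=\sum_z\prod_e\varphi_e(z_e),$$

where $z$ ranges over integer matrices on these cells with zero row and column sums. By (4), the term $z=0$ gives $P\ge(2U)^{-O(m)}$.

*Gaussian approximation.* Let $D$ be a large constant times $m\log(2U)+\log(1/\varepsilon)$. The mass of $\varphi_e$ outside $|z_e|\le D\sqrt{\lambda_e+1}$ is $e^{-\Omega(D)}$. Restricting all cells to these ranges therefore loses at most $\varepsilon P$.

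Put $K=(mD^3/\varepsilon)^2$. Call a cell *heavy* if $\lambda_e\ge K$ and *light* otherwise. For a heavy cell in its range, Stirling's formula gives

$$\varphi_e(z)=\bigl(1+O(D^3/\sqrt K)\bigr)\,(2\pi\lambda_e)^{-1/2}e^{-z^2/(2\lambda_e)}.$$

Replace the heavy factors by these Gaussians, and lift the range restriction on the heavy cells. The Gaussian tails are equally negligible, so the terms of $P$ change by $O(\varepsilon P)$ in total.

Fix the light entries $z'$. Their integer completions, if there are any, form a coset of the cycle lattice of the bipartite graph of heavy cells. Use the norm $\|x\|^2=\sum_{e\text{ heavy}}x_e^2/\lambda_e$. The fundamental cycles form a lattice basis, and each has squared norm at most $m/K$.

Apply Gram–Schmidt orthogonalization to this basis, and sum over one integer coefficient at a time. Each sum is a one-dimensional Gaussian sum with standard deviation at least $\sqrt{K/m}$. Whatever its center, it equals the corresponding integral up to a factor $1\pm O(\varepsilon/m)$. Hence

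$$P\approx C_\lambda\sum_{z'}e^{-\mathcal E(z')/2}\prod_{e\text{ light}}\varphi_e(z'_e).\tag{5}$$

Here $z'$ ranges over the light parts that are in range and have a completion, $\mathcal E(z')$ is the least squared norm of a real completion, and $C_\lambda$ is the explicit product of the Gaussian constants. Drawing the coefficients one at a time, in the reverse order, also samples a completion within total variation distance $O(\varepsilon)$.

*Shrinking.* The absolute values of the light entries sum to at most $\beta=mD\sqrt{K+1}$. The least-norm completion is an electrical flow with conductances $\lambda_e$. It is acyclic, so its entries are at most $\beta$ in absolute value.

Put $K'=m\beta^2/\varepsilon$. Whenever $\lambda_e>K'+1$, subtract the same integer from $\lambda_e$ and $X_e^*$ to bring $\lambda_e$ into $[K',K'+1]$. Each resistance grows by at most $1/K'$, so every $\mathcal E(z')$ changes by at most $\varepsilon$.

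The new weights $\lambda'$ and the margins of the new $X^*$ define a second instance, with sum $P'$. It satisfies (4) and has the same heavy cells and the same light factors, so (5) holds for it too. Consequently $P/C_\lambda\approx P'/C_{\lambda'}$, and the laws of the light entries in the two instances are within $O(\varepsilon)$ of each other.

The second instance has polynomially bounded margins. By (3), it corresponds to a permanent of polynomial size, which we approximate and sample by the Jerrum–Sinclair–Vigoda theorem. For the original instance, keep the sampled light entries and draw a completion as above. Rescaling $\varepsilon$ finishes the proof. $\square$

### 4.3 The Inference Algorithm

**Algorithm 1: Sampling a profile**

1. Find the loops and the leaders, and compute the class entries $a_{ij}$ of $A(\mathbf 1)$.
2. Sample a table $X$ using Lemma 4.3.
3. For each cell, sample the edge counts of $X_{ij}$ independent admissible segments.
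4. For each hot or tangled loop, sample the edge counts of one sequence of rounds, possibly empty.
5. Return the sum of the counts from steps 3 and 4.

*Proof of Theorem 4.1.* By (2) and (3), the likelihood is positive exactly when the first factor of (2) is positive and some table is supported on the positive cells. The latter is a flow feasibility problem. The same formulas and Lemmas 4.2 and 4.3 give (a).

For (b), let $\Pr[X]$ be the normalized weight of a table. Then

$$\frac{\Phi_w(y)}{\Phi_w(\mathbf 1)}=\sum_X\Pr[X]\prod_{i,j}\left(\frac{a_{ij}(y)}{a_{ij}(\mathbf 1)}\right)^{X_{ij}}\prod_{L\text{ hot or tangled}}\frac{1-\rho_L(\mathbf 1)}{1-\rho_L(y)}.$$

This is the probability generating function of the output of Algorithm 1 when all draws are exact. By Theorem 3.4, it is also that of the posterior. The errors of the polynomially many approximate draws add up.

For (c), the mean count of an edge is a nonnegative linear combination of the means $\mathbb E X_{ij}$, plus the mean contribution of step 4. Lemma 4.2 computes the coefficients and that contribution exactly. Moreover,

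$$\mathbb EX_{ij}=a_{ij}\,T(r-\mathbf e_i,\,c-\mathbf e_j)/T(r,c),$$

which Lemma 4.3 approximates. Block counts are sums of edge counts.

For (d), let $\bar f$ be the vector of block counts normalized to sum to one. For a nonnegative vector $x$ summing to one, the expected overlap is

$$\sum_v\int_0^{x(v)}\Pr[\bar f(v)>\theta\mid w]\,d\theta.$$

Draw $O(\varepsilon^{-2}\log(|V|/\varepsilon))$ profiles using (b). By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-\varepsilon$ all the integrands are estimated uniformly within $O(\varepsilon)$. Since $\sum_vx(v)=1$, the expected overlap is then estimated within $O(\varepsilon)$ for every $x$ at once.

Maximize the empirical overlap over all nonnegative real counts that obey conservation and have total block count one. This is a linear program. Mix its solution with an $\varepsilon$ fraction of a feasible vector that is positive on every edge, and clear denominators. The result is valid and loses at most $\varepsilon$ more. Rescale $\varepsilon$. $\square$

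## 5 IRREDUCIBLE GRAPHS

For a loop $L$, let $\pi_L$ be the probability that the walk started at its header returns there without leaving $L$. Then $1/(1-\pi_L)$ is the expected trip count of $L$. Define

$$\Delta=\prod_{L\text{ tangled}}\frac1{1-\pi_L}.$$

Reducible graphs have $\Delta=1$.

### 5.1 One Goto

**Theorem 5.1.** *Fix a rational $q\in(0,1)$ and $\eta\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm estimates $\ln\Pr[w]$ within $|V|^{1-\eta}$, or samples the posterior within total variation distance $1/2$. This holds even when $N=1$, all inner blocks have rate $q$, all counts are $0$ or $1$, and $G$ has a single loop, has $\Delta\le2$, and becomes reducible after one edge is deleted.*

*Proof.* We reduce from 3-SAT. We first describe a token moving among *tracks*, named $0$, $*$, and $a_j,b_j,c_j$ for each clause $j$. A *switch* exchanges two tracks if a specified literal is false. For clause $j$ with literals $l_1,l_2,l_3$, use the five switches

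$$(0,a_j;l_1),\quad(a_j,b_j;l_2),\quad(b_j,c_j;l_3),\quad(a_j,b_j;l_2),\quad(0,a_j;l_1).$$

A token on track $0$ ends on $c_j$ if the clause is false, and on $0$ otherwise. Apply these switches for all clauses, exchange $0$ and $*$ unconditionally, and then apply all the switches in reverse order. A token starting on $0$ ends on $*$ if the formula is satisfied, and on $0$ otherwise.

*The graph.* Each track has a start block and an end block. Each switch has inputs $i_1,i_2$, outputs $o_1,o_2$, and three more blocks $u,v,x$. Arrange the switches of each variable cyclically, and let $x'$ denote the block $x$ of the next one. A switch has edges of two types:

- type 0: $i_1\to o_1$, $\ i_2\to o_2$, $\ u\to v$, $\ v\to x$;
- type 1: $i_1\to v$, $\ v\to o_2$, $\ i_2\to o_1$, $\ u\to x'$.

The type represents the value of the variable. Join the starts, switches, and ends along the tracks. Attach the outputs of a switch crosswise if it should exchange its tracks when the variable is $0$.

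Add a header $h$ with edges to every start block and every $u$. Every $x$, and the end of every track other than $0$, leads to $h$. The end of track $0$ leads to $t$. Finally add $s\to h$, $h\to t$, and the *goto* from $s$ to the start of track $0$. The edge $h\to t$ has probability $1/2$, and all other choices are uniform.

Every cycle passes through $h$. Hence there is one loop, $\Delta\le2$, and deleting the goto makes the graph reducible.

*Tight executions.* Set $w=1$ on all inner blocks. Let $J$ be the number of inner blocks that lead to $h$; none of them has another successor. An execution consistent with $w$ visits every inner block, and hence visits $h$ at least $J$ times. Call it *tight* if it visits $h$ exactly $J$ times and every other inner block once. Let $\Lambda$ be the number of inner visits in a tight execution.

View the typed edges of one variable as a bipartite graph between tails and heads. They form a single cycle with alternating types, which passes through each switch in the order

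$$u,\ v_{\rm head},\ i_1,\ o_1,\ i_2,\ o_2,\ v_{\rm tail},\ x.$$

A tight execution uses a perfect matching of this cycle, and so it uses one type per variable. It cannot use $s\to h$, so it begins with the goto and follows the token. It must reach $h$, so the token does not end on track $0$. The assignment is therefore satisfying.

Conversely, a satisfying assignment splits the inner blocks other than $h$ into $J+1$ disjoint paths. The token's path differs from the path that ends on track $0$. Run the former first, the latter last, and the others in between, passing through $h$ each time. This execution is tight.

*Amplification.* Stretch every inner block into a path by appending $R$ blocks with $w=0$. Executions that are not tight now contribute at most $(1-q)^{R(\Lambda+1)}$ to $\Pr[w]$ in total. A tight execution contributes at least $2^{-O(\Lambda\log\Lambda)}(1-q)^{R\Lambda}$.

Take $R=\Lambda^c$ for a large constant $c$. Since $|V|=O(\Lambda R)$, the logarithms of these two bounds differ by more than $2|V|^{1-\eta}$ for large $\Lambda$. For a satisfiable formula, a posterior sample is tight with probability $1-o(1)$ and reveals a satisfying assignment. Either algorithm would thus give NP $\subseteq$ BPP, which implies NP = RP. $\square$

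### 5.2 Typical Observations

The hard counts above are very unlikely under the model. The next theorem shows that this is necessary when $\Delta$ is small.

**Theorem 5.2.** *Let $G$ be arbitrary and let $\delta\in(0,1)$. There are randomized algorithms, running in time polynomial in the input length, $1/\varepsilon$, and $\Delta/\delta$, that achieve (a), (b), and (d) of Theorem 4.1 on a set of observations $w$ of probability at least $1-\delta$.*

*Proof.* Put $\mu(F)=B(F)\prod_{L\text{ regular}}\kappa_L(F)$, which does not depend on $q$ or $w$. Apply Theorem 3.4 with $q=w=0$. There are no hot loops and $A(\mathbf 1)$ is the all-ones $N\times N$ matrix, so $\sum_F\mu(F)=\Delta$.

For the actual rates we have $\sum_w\ell_w(F)=1$, and hence $\sum_w\Phi_w(\mathbf 1)=\Delta$. Thus $\mathbb E\bigl[\Phi_w(\mathbf 1)/\Pr[w]\bigr]\le\Delta$. By Markov's inequality, with probability at least $1-\delta$,

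$$\Pr[w]/\Phi_w(\mathbf 1)\ge\delta/\Delta.\tag{6}$$

Algorithm 1 draws $F$ proportionally to $\mu(F)\ell_w(F)$. Accept it with probability $\gamma(F)/\prod_{L\text{ regular}}\kappa_L(F)$, which is at most one by Lemma 3.1. By (1), accepted flows follow the posterior, and the acceptance probability is the left side of (6).

To compute $\gamma(F)$, merge $s$ and $t$ in the multigraph of copies and discard the unvisited blocks. The BEST theorem [van Aardenne-Ehrenfest and de Bruijn 1951] states that the number of Eulerian circuits is $\tau\prod_v(d_v-1)!$. Here $d_v$ is the out-degree, and $\tau$ is the number of spanning arborescences with a fixed root. Each wiring without closed trails yields $(N-1)!$ circuits. Hence $\gamma(F)=\tau/\prod_vF(v)$, with the product over visited inner blocks. The matrix-tree theorem expresses $\tau$ as a determinant of order less than $|V|$.

Under (6), polynomially many trials, each with error a sufficiently small multiple of $\varepsilon\delta/\Delta$, produce a posterior sample and a relative estimate of the acceptance probability. Multiplying the latter by an estimate of $\Phi_w(\mathbf 1)$ gives (a). Part (d) follows from (b) as before. $\square$

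## 6 RELATED WORK

Mannens et al. [2021] give an $n^{O(\mathrm{tw})}$ algorithm for minimum-cost connected flow on graphs of treewidth $\mathrm{tw}$, with a matching lower bound under the Exponential Time Hypothesis. Sheldon and Dietterich [2011] study inference from aggregate counts by Gibbs sampling, without a polynomial mixing bound. Klinkenberg et al. [2024] use generating functions for exact inference in probabilistic programs with loops.

The count behind (1) is classical [Whittle 1955], and Lemma 3.1 is a loop-by-loop form of the BEST theorem. Haase, Kiefer, and Lohrey [2016] use that theorem to place problems about counting words with given letter counts in the counting hierarchy.

Kac's moment formula writes moments of visit counts as sums over orderings [Fitzsimmons and Pitman 1999]. Permanents are known to give the corresponding moments for *loop soups*, which are random collections of closed walks [Chang and Le Jan 2014]. Isomorphism theorems describe a walk superposed with an independent permanental field [Eisenbaum and Kaspi 2009]. These are the closest relatives of Theorem 3.4, which concerns the walk alone. The product of geometric series is a standard loop-measure identity [Lawler and Limic 2010, Chapter 9]. To our knowledge, the exchange in Lemma 3.3 and the resulting formula are new.

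Lemma 4.3 combines centering and Gaussian approximation in the style of Barvinok and Hartigan [2010] with coordinatewise sampling of lattice Gaussians [Gentry et al. 2008]. It does not use the recent approximation schemes for contingency tables [Chen and Liu 2026; OpenAI 2026]. For moderate counts it can be skipped: with $M=\sum_vw(v)$, the algorithm of Chen, Guo, Vigoda, and Yang [2026] approximates $\operatorname{per}A(\mathbf 1)$ in $\widetilde O((N+M)^3\varepsilon^{-2})$ arithmetic operations.

## 7 DISCUSSION AND CONCLUSION

Under a Markov prior and binomial sampling, profile inference on reducible graphs can be solved to within any $\varepsilon$ of the statistically optimal overlap in polynomial time. A single jump into a loop destroys the worst-case tractability of the posterior.

The results are theoretical. We have not implemented the algorithms, and the polynomials in Section 4.2 are large. Optimality is also relative to the model: poor branch predictions give a poor prior, especially at low sampling rates. Theorem 4.1(c) supplies the expectation step for refitting the probabilities by expectation–maximization, but gives no guarantee on the fit. Natural next steps are to treat the branch probabilities as unknown, and to allow spurious or misattributed samples and the correlated samples produced by branch-record hardware.
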